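# Exact Gain Threshold for Prescribed-time Cooperative Output Regulation with State Tracking in Linear Heterogeneous Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much gain is needed for prescribed-time cooperative output regulation (PTCOR) of linear heterogeneous agents on a fixed directed graph. The models and the graph are known, the regulator equations are solvable, and there is no noise. The state tracking errors and the errors in estimating the leader must vanish faster than the remaining time $\tau$, from arbitrary initial states of the plant and of a finite-dimensional controller. A closed loop has gain level $c$ if its vector field is bounded by $c/\tau+O(1)$ times the norm of its state.

We prove that the problem is solvable at level $c$ if and only if every agent is controllable, the system upstream of every agent is observable, and $c$ exceeds an explicit number $c^*$. Necessity covers nonlinear controllers that are continuous in the state. Sufficiency is obtained with linear distributed measurement feedback, without full-rank input or output matrices and without a spanning tree. The best decay exponent at each gain level is also found. For a single-input agent of order $n$ that measures its own state and the leader's, $c^*=2n-1$, whereas memoryless linear feedback needs a level at least quadratic in $n$.

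## I. Introduction

In cooperative output regulation, agents with different dynamics track or reject signals produced by a leader that only some of them can observe [2]. Prescribed-time control [3] adds a deadline $t_f$ and meets it with gains built from $\mu(t)=1/(t_f-t)$. The combined problem, PTCOR, was studied in [4] and by Zuo, Zhu, Wang and Chen [1].

The controllers of [1] multiply $\mu$ by constant matrices. For one agent, the necessary and sufficient condition stated there is that the eigenvalues of $BK$ have real parts below $-1$. For a network, Theorems 5.1 and 5.2 of [1] give sufficient conditions. They assume that every input and measurement matrix has rank equal to the state dimension, and that the graph has a spanning tree rooted at a leader that transmits its whole state.

Prescribed-time controllers and observers for single systems without the rank condition are given in [3], [5]–[7]. On a chain of $n$ integrators, their gains grow like $\mu^n$ or faster. In the converse direction, Shakouri [8] and Abdel Aal et al. [9] show that the gain must be unbounded, and the estimate in [9] shows that a loop with gain $c\mu$ cannot decay faster than $\mu^{-c}$. This estimate does not involve the plant. What a given plant can attain is left open in [9, Remark 3].

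**Table I. Comparison with earlier results**

| Work | Plants | Network | Gain | Converse |
|---|---|---|---|---|
| [1] | Full-rank matrices | Rooted, leader state sent | Constant matrices times $\mu$ | One agent, one controller form |
| [3], [5]–[7] | No rank condition | None | $\mu^n$ or faster on $n$ integrators | None on the gain |
| [9] | Freely assignable vector field | None | Any nonintegrable envelope | Independent of the plant |
| This paper | Controllable, observable upstream | Any known fixed digraph | $c\mu$ for any $c>c^*$ | No $c\le c^*$ works |

The contributions, for known noise-free models with solvable regulator equations, are as follows.

(1) We give a necessary and sufficient condition for PTCOR with state tracking at a given gain level, for the whole network. In the setting of [1], the threshold equals $1$ exactly when the rank conditions of [1] hold.

(2) We find the supremum of the decay exponents attainable at each level. This answers the decay-rate form of the question in [9] for linear plants, dynamic feedback and envelopes $c\mu+O(1)$.

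(3) For a single-input agent of order $n\ge2$, we show that the memoryless linear law of [1] cannot approach the threshold, even with time-varying matrices. For $n=2$ its exact threshold is $9$, against $3$ for dynamic feedback.

Our necessity proof refines the Grönwall argument of [9]. The construction uses three known ideas: the cost of fast controls [10], alternating growth and decay as in Perron-type examples [11], and prediction for delayed inputs [12].

Section II formulates the problem. Section III states the main theorem and proves necessity. Section IV constructs the controller, and Section V analyzes it and treats memoryless feedback. Sections VI and VII contain examples and the conclusion.

*Notations:* The deadline is $t_f=t_0+T$. For $t<t_f$, put
$$\tau=t_f-t,\qquad \mu=1/\tau,\qquad s=\ln\mu,$$
so that $ds=\mu\,dt$. Let $s_0=-\ln T$. Functions of $t$ are also read as functions of $s$. The Euclidean norm is $\|\cdot\|$. We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of time, of the initial state and of the parameters $\sigma$ and $k$ used below. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

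## II. Problem Formulation

The followers $i=1,\dots,N$ and the leader are
$$\begin{aligned}\dot x_i&=A_ix_i+B_iu_i+E_iv_0,\\ e_i&=C_ix_i+D_iu_i+F_iv_0,\\ y_i&=C_i^{\rm m}x_i+D_i^{\rm m}u_i+F_i^{\rm m}v_0,\end{aligned}\tag{1}$$
$$\dot v_0=S_0v_0,\qquad y_0=C_0v_0,\tag{2}$$
with $x_i\in\mathbb R^{n_i}$ and $v_0\in\mathbb R^{n_0}$. The model of [1] has $C_0=I$. Each agent knows its own input, so we subtract $D_i^{\rm m}u_i$ and take $D_i^{\rm m}=0$.

The communication graph is a fixed digraph on $\{0,\dots,N\}$ with no edge into the leader $0$. Let $\mathcal P_i$ consist of $i$ and all nodes with a directed path to $i$, and let $\mathcal F_i=\mathcal P_i\setminus\{0\}$.

**Assumption 2.1.** For each $i$, the regulator equations
$$X_iS_0=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_iU_i+F_i\tag{3}$$
have a solution, which is fixed from now on.

This follows from Assumption 3.1 of [1].

An *admissible controller* gives each follower a finite-dimensional state, part of which is an estimate $v_i$ of $v_0$. The input $u_i$ and the derivative of this state are functions of $t$ and of the measurements and controller states of the nodes in $\mathcal P_i$. These functions are measurable in $t$ and continuous in the other arguments.

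The controller is *distributed* if agent $i$ uses only $y_i$, its own controller state, those of its in-neighbors, and $y_0$ when the leader is an in-neighbor.

Define
$$\bar x_i=x_i-X_iv_0,\quad \tilde v_i=v_i-v_0,\quad \tilde u_i=u_i-U_iv_0,\quad \zeta_i=(\bar x_i,\tilde v_i).$$
A symbol without the agent index denotes the stacked vector. By (3),
$$\dot{\bar x}_i=A_i\bar x_i+B_i\tilde u_i,\qquad e_i=C_i\bar x_i+D_i\tilde u_i.\tag{4}$$

**Definition 2.1.** The closed loop $\dot\chi=f(t,\chi)$ has *gain level* $c>0$ if, for some fixed norm $|\cdot|$ and some constant $c_0$,
$$|f(t,\chi)|\le(c\mu(t)+c_0)|\chi|\qquad\text{for all }\chi\text{ and }t\in[t_0,t_f).\tag{5}$$

This is the gain envelope of [9]. For a loop $\dot\chi=(G_0+\mu G_1)\chi$ with constant matrices, as in [1], the infimum of the gain levels is the spectral radius of $G_1$.

**Definition 2.2.** A controller has *decay order* $a>0$ if $\mu^a\zeta\to0$ as $t\to t_f$, uniformly over all solutions that start in some ball about the origin. It solves *PTCOR with state tracking* if $\mu\zeta$, $\tilde u$ and $e$ tend to zero at $t_f$, uniformly on bounded sets of initial states, and $\zeta$, $\tilde u$ and $e$ are zero from then on.

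**Remark 2.1.** The proofs of Theorems 5.1 and 5.2 in [1] establish these properties. As in [1], the initial controller state is arbitrary. Controllers with delays, which can converge in finite time with bounded gains [13], lie outside this class.

## III. Sufficient and Necessary Condition

Let $\Sigma_i$ be the system upstream of agent $i$. Its state is $(v_0,(x_l)_{l\in\mathcal F_i})$, its inputs are zero, and its outputs are $y_l$, $l\in\mathcal P_i$. Call a state of $\Sigma_i$ *$p$-silent* if the derivatives of orders $0,\dots,p-1$ of these outputs vanish at that state. Every state is $0$-silent.

In $\mathbb R^{n_i+n_0}$, define
$$\begin{aligned}\mathcal N_{i,p}&=\{(x_i-X_iv_0,\,-v_0):\ (v_0,(x_l))\text{ is $p$-silent}\},\\ \mathcal R_{i,q}&=\operatorname{im}[B_i\ \cdots\ A_i^{q-1}B_i]\times\mathbb R^{n_0}\quad(q\ge1),\qquad \mathcal R_{i,0}=\{0\},\end{aligned}$$
and let
$$\mathcal I_i=\{(p,q)\in\mathbb Z_{\ge0}^2:\ \mathcal N_{i,p}\not\subset\mathcal R_{i,q}\}.\tag{6}$$
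A pair $(p,q)$ describes an error that, near the deadline, the sensors see only with a factor $\tau^p$ and the actuators change only with a factor $\tau^q$.

The set $\mathcal I_i$ is closed under decreasing $p$ or $q$. The pairs $(0,q)$ and $(p,0)$ show that it is finite exactly when $(A_i,B_i)$ is controllable and $\mathcal N_{i,p}=\{0\}$ for large $p$. Since $\mathcal P_l\subset\mathcal P_i$ for $l\in\mathcal F_i$, the second property holds for all $i$ exactly when every $\Sigma_i$ is observable.

When all these sets are finite, put
$$c^*(a)=\max_i\ \max_{(p,q)\in\mathcal I_i}\frac{p+2q+a+\sqrt{(p+2q+a)^2+4ap}}{2},\qquad c^*=c^*(1).\tag{7}$$
For $c>0$, the inequality $c>c^*(a)$ says that every pair satisfies
$$(c-p)(c-q)>(q+a)(c+p).\tag{8}$$

**Theorem 3.1.** Consider (1) and (2) under Assumption 2.1, and let $a,c>0$. The following are equivalent.

(i) Some admissible controller has gain level $c$ and decay order $a$.

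(ii) Every $(A_i,B_i)$ is controllable, every $\Sigma_i$ is observable, and $c>c^*(a)$.

(iii) Some linear distributed controller, with states $(v_i,\xi_i)$ and piecewise continuous coefficients on $[t_0,t_f)$, has gain level $c$ in the Euclidean norm and satisfies, for some $a_1>a$,
$$\|\zeta\|+\|\xi\|+\tau\big(\|\tilde u\|+\|e\|+\|\dot\zeta\|+\|\dot\xi\|\big)\lesssim\tau^{a_1}\big(\|\zeta(t_0)\|+\|\xi(t_0)\|\big).\tag{9}$$

**Proof:** (***Sufficiency***) Sections IV, V-A and V-B prove that (ii) implies (iii). Clearly (iii) implies (i).

(***Necessity***) Assume (i), and fix $i$ and $(p,q)\in\mathcal I_i$. Choose a $p$-silent state whose image $b\in\mathcal N_{i,p}$ lies outside $\mathcal R_{i,q}$. Choose a row vector $\omega$ with $\omega\mathcal R_{i,q}=0$ and $\omega b=1$.

*Step 1: decay of $\omega\zeta_i$.* Uniformly on the ball of Definition 2.2,
$$\omega\zeta_i=o(\tau^{q+a}).\tag{10}$$
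For $q=0$ this is the hypothesis. For $q\ge1$ we have $\omega=(\omega_x,0)$ with $\omega_xA_i^mB_i=0$ for $m<q$. By (4), the derivative of $\omega_xA_i^m\bar x_i$ is $\omega_xA_i^{m+1}\bar x_i$ for $m<q$. All these functions are $o(\tau^a)$, so $q$ integrations from $t_f$ give (10).

*Step 2: a test solution.* The leader, the followers in $\mathcal F_i$ and their controllers form a closed subsystem. It inherits (5) in the quotient norm. Each of its solutions extends to a solution of the whole loop whose other initial states are zero. We therefore let $\chi$ denote the state of this subsystem and write
$$\dot\chi=\mathcal A\chi+\phi(t,\mathcal H\chi).$$
Here $\mathcal A$ is the open-loop matrix, which is zero on the controller states, and $\mathcal H\chi$ lists the measurements and controller states. By (5),
$$|\phi(t,\mathcal H\chi)|\le(c\mu+O(1))|\chi|.$$

Let $\chi_*$ be the chosen silent state, with zero controller states, and put $\chi^0(t)=\varepsilon e^{-\mathcal A\tau}\chi_*$. Then $|\mathcal H\chi^0|\lesssim\varepsilon\tau^p$. For large $\sigma$, take a solution $\chi$ that equals $\chi^0$ at $s=\sigma$. It exists on all of $[t_0,t_f)$ by Carathéodory's theorem and (5).

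Put $\Delta=\chi-\chi^0$. With $\mathcal H^+$ the pseudoinverse, $\mathcal H\chi=\mathcal H(\Delta+\mathcal H^+\mathcal H\chi^0)$. Hence
$$|\phi(t,\mathcal H\chi)|\le(c\mu+O(1))\big(|\Delta|+O(\varepsilon\tau^p)\big).\tag{11}$$
Since $\dot\Delta=\mathcal A\Delta+\phi$, Grönwall's inequality gives, on both sides of $\sigma$,
$$|\Delta(s)|\lesssim\varepsilon\left|\int_\sigma^s e^{c|s-r|-pr}\,dr\right|.\tag{12}$$

Choose
$$\varepsilon=\kappa\Big(1+\int_{s_0}^\sigma e^{(c-p)r}dr\Big)^{-1}$$
with a small constant $\kappa>0$. By (12), the initial state lies in the ball for all large $\sigma$.

Along $\chi^0$, the value of $\omega\zeta_i$ is $\varepsilon(1+O(\tau))$. Applying (10) at $s=\sigma$ gives $\varepsilon=o(e^{-(q+a)\sigma})$. This forces
$$c>p+q+a,\qquad \varepsilon\asymp e^{-(c-p)\sigma}.\tag{13}$$
In particular every $\mathcal I_i$ is finite, which gives the controllability and observability in (ii). If $p=q=0$, then (13) is already (8).

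*Step 3: the error persists.* Suppose $p+q>0$, so that $\rho=(c+p)/(c-q)>1$. For $s\ge\sigma$, (11) and (12) give
$$|\Delta|+\tau\|B_iu_i\|\lesssim\varepsilon e^{cs-(c+p)\sigma}.$$
Consequently the contribution of $\Delta$ to $\omega\zeta_i$ is
$$O\big(\varepsilon e^{(c-q)s-(c+p)\sigma}\big).\tag{14}$$
For $q=0$ this is immediate. For $q\ge1$, the $v_0$-component of $\Delta$ is zero, so the contribution is $\int\omega_xe^{A_i(t-t')}B_iu_i(t')\,dt'$, taken from the instant $s=\sigma$. The integrand is $O((t_f-t')^q\|B_iu_i(t')\|)$, and $c>q$. Integration gives (14).

Take $s=\rho\sigma-\ell$, where the constant $\ell$ is large enough to make (14) at most $\varepsilon/4$. For large $\sigma$ we have $s>\sigma$ and $\omega\zeta_i\ge\varepsilon/2$. By (10) and (13),
$$e^{-(c-p)\sigma}=o(e^{-(q+a)\rho\sigma}).$$
Thus $c-p>(q+a)\rho$, which is (8). ∎

**Corollary 3.1.** Under Assumption 2.1, PTCOR with state tracking is solvable at gain level $c$ if and only if (ii) holds with $a=1$. It is then solved by a linear distributed controller. If the leader is neutrally stable, all states, their derivatives and all inputs of that closed loop are bounded on $[t_0,\infty)$.

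When the sets $\mathcal I_i$ are finite, the decay orders attainable at level $c$ are exactly the positive numbers below
$$\min_i\ \min_{(p,q)\in\mathcal I_i}\frac{c\,(c-p-2q)}{c+p}.$$

**Proof:** Necessity follows from Theorem 3.1. For sufficiency, use (9) with $a_1>1$ and extend the solution continuously to $t_f$. For $t\ge t_f$, set $u_i=U_iv_i$, $\dot v_i=S_0v_i$ and $\dot\xi_i=0$. By (4), the errors stay at zero. The last assertion is (8) solved for $a$. ∎

**Corollary 3.2.** Suppose also, as in [1], that $C_0=I$ and that the graph has a spanning tree rooted at $0$. Then
$$\mathcal I_i=\Big\{(p,q):\ \bigcap_{m<p}\ker C_i^{\rm m}A_i^m\ \not\subset\ \sum_{m<q}\operatorname{im}A_i^mB_i\Big\}.$$
The problem is solvable at some gain level exactly when all $(A_i,B_i)$ are controllable and all $(C_i^{\rm m},A_i)$ are observable. In that case:

- $c^*$ is independent of the graph, and centralized control does not lower it.
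- $c^*=1$ if and only if $\operatorname{rank}B_i=\operatorname{rank}C_i^{\rm m}=n_i$ for all $i$.
- Under state feedback, $c^*=2\nu-1$, where $\nu$ is the largest controllability index of the agents.

**Proof:** Since $0\in\mathcal P_i$, a $p$-silent state with $p\ge1$ has $v_0=0$. This gives the formula for $\mathcal I_i$, which also applies when all edges into the followers are present. By (7), $c^*=1$ means that $(0,0)$ is the only pair. Under state feedback, the pairs are $(0,q)$ with $q<\nu$. ∎

**Remark 3.1.** The improvement is strict even for full-rank agents. In the notation of [1], Theorem 5.2 there requires $\psi\rho_H\ge\vartheta_i+1\ge\theta_i+5/2>7/2$. Since $\rho_H\le\min\operatorname{Re}\lambda(H)$, that design has level above $7/2$. Here every level above $1$ suffices.

**Remark 3.2.** If $\mu\zeta$ is only required to be uniformly bounded, then every order $a<1$ is attained, so $c\ge c^*$ remains necessary. In Corollary 3.2, one can choose $\omega=(\omega_x,0)$ for every pair. Necessity there uses only the decay of $\bar x$, so it also covers controllers that keep no estimate of $v_0$.

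## IV. Prescribed-time Stabilization of the Error System

Assume (ii). The controller repeatedly measures the error that would remain at $t_f$ without further control. It stores this value in a scalar state, amplifies that state, and then uses it to cancel the error. Between uses, the scalar state decays for long enough that its old content hardly affects the next measurement.

### A. State Transformation and Error System

Set
$$u_i=U_iv_i+w_i^u,\qquad \dot v_i=S_0v_i+w_i^v,\qquad w_i=(w_i^u,w_i^v).$$
Then
$$\dot\zeta_i=\hat A_i\zeta_i+\hat B_iw_i,\qquad \hat A_i=\begin{bmatrix}A_i&B_iU_i\\0&S_0\end{bmatrix},\quad \hat B_i=\begin{bmatrix}B_i&0\\0&I\end{bmatrix},\tag{15}$$
and $\mathcal R_{i,q}=\operatorname{im}[\hat B_i\ \cdots\ \hat A_i^{q-1}\hat B_i]$.

Let $\bar y_l$ stack the following signals, all available to agent $l$:

- $y_l-(C_l^{\rm m}X_l+F_l^{\rm m})v_l=C_l^{\rm m}\bar x_l-(C_l^{\rm m}X_l+F_l^{\rm m})\tilde v_l$;
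- $v_j-v_l=\tilde v_j-\tilde v_l$, for each follower $j$ that is an in-neighbor of $l$;
- $y_0-C_0v_l=-C_0\tilde v_l$, if the leader is an in-neighbor of $l$.

Let $\hat\Sigma_i$ be the system with states $\zeta_l$ and outputs $\bar y_l$, $l\in\mathcal F_i$, and with $w=0$. In a $p$-silent state of $\hat\Sigma_i$ with $p\ge1$, all $\tilde v_l$ are equal. Its trajectory is therefore realized by $v_l\equiv0$, $u_l\equiv0$ and $v_0=-\tilde v_i$. The outputs are then those of $\Sigma_i$, together with zeros. Conversely, each silent state of $\Sigma_i$ gives one of $\hat\Sigma_i$ in this way.

It follows that $\hat\Sigma_i$ is observable, and that its $p$-silent states project onto $\mathcal N_{i,p}$ in the component $\zeta_i$.

The next lemma is a form of the fast-control estimate in [10].

**Lemma 4.1.** Let $(A,B)$ be controllable of order $n$, and let $b\in\operatorname{im}[B\ \cdots\ A^qB]$. For large $\sigma$, there is a smooth function $h$, supported in $\sigma\le s\le\sigma+1$, such that
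$$\int e^{A\tau}Bh\,dt=b,\qquad \|h\|\lesssim e^{(q+1)\sigma}.$$

**Proof:** We may assume $q<n$. Put $\vartheta=e^{-\sigma}$. For $0\le m<n$, choose a smooth $\psi_m$ supported in $(e^{-1},1)$ such that $\int\psi_m(r)r^j/j!\,dr$ equals $1$ for $j=m$ and $0$ for the other $j<2n$. For a constant vector $u$, the input $\vartheta^{-m-1}\psi_m(\tau/\vartheta)u$ makes the integral equal to $A^mBu+O(\vartheta^n\|u\|)$.

By controllability, these inputs give a right inverse of $h\mapsto\int e^{A\tau}Bh\,dt$ up to a factor $I+O(\vartheta^n)$. Inverting that factor gives an exact right inverse of norm $O(\vartheta^{-n})$. Inputs with $m\le q$ produce $b+O(\vartheta^n)$ and have size $O(\vartheta^{-q-1})$. The exact right inverse removes the remainder with an input of size $O(1)$. ∎

Any two chains of subspaces of a finite-dimensional space have a common adapted basis (the Bruhat decomposition). For each $i$, choose a basis of $\mathbb R^{n_i+n_0}$ such that every $\mathcal N_{i,p}$ and every $\mathcal R_{i,q}$ is spanned by basis vectors.

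Call each basis vector $b$ a *channel* of agent $i$. Let $b^*$ be its dual row vector, and put
$$p=\max\{m:b\in\mathcal N_{i,m}\},\qquad q=\max\{m:b\notin\mathcal R_{i,m}\}.$$
Then $(p,q)\in\mathcal I_i$, $b\in\mathcal R_{i,q+1}$ and $b^*\mathcal N_{i,p+1}=0$.

### B. Distributed Controller

*Parameters.* Fix $c_1\in(c^*(a),c)$. Given a small $\delta>0$ and $\lambda>1$, assign to each channel the least integer $L\ge1$ with
$$\lambda^L\ge\frac{c_1+p+\delta}{c_1-q-\delta}.\tag{16}$$
As $\delta\to0$ and $\lambda\to1$, we have $\lambda^{L+1}\to(c_1+p)/(c_1-q)$. By (8) for $c_1$, we can fix $\delta$ and $\lambda$ so that
$$a_1:=\min_{\text{channels}}\Big\{\frac{c_1-p-2\delta}{\lambda^{L+1}}-q-\delta\Big\}>a.\tag{17}$$
Note that $a_1<c_1-\delta$. Finally, fix an integer $M$ such that, for every channel,
$$M>L,\qquad 2c\lambda^{L-M}\le\delta.\tag{18}$$

Put $\sigma_k=\lambda^k$. *Stage $k$* is the interval $\sigma_k-1\le s\le\sigma_k+N+1$. We use the stages $k\ge k_0$, with $k_0$ so large that they are disjoint, lie beyond $s_0$, and allow the use of Lemma 4.1.

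The following construction is made for every channel. We fix one channel of agent $i$ and omit its label.

*Writing and reading.* Lemma 4.1 gives $h_k$, supported in $[\sigma_k-1,\sigma_k]$, with
$$\int e^{\hat A_i\tau}\hat B_ih_k\,dt=b,\qquad \|h_k\|\lesssim e^{(q+1)\sigma_k}.\tag{19}$$
All inputs $w_l$ will vanish outside these writing windows. Thus the vectors $e^{\hat A_l\tau}\zeta_l$ are constant on $[\sigma_k,\sigma_k+1]$. Let $z_k$ be the value of $b^*e^{\hat A_i\tau}\zeta_i$ there.

The functional $b^*\zeta_i$ vanishes on the $(p+1)$-silent states of $\hat\Sigma_i$. If $(\hat C,\hat A)$ are the matrices of $\hat\Sigma_i$, this functional therefore lies in the row space of $\hat C,\dots,\hat C\hat A^p$. Lemma 4.1, applied to $(-\hat A^{\mathsf T},\hat C^{\mathsf T})$, gives row vectors $g_k^l$, supported in $[\sigma_k,\sigma_k+1]$, with
$$\sum_{l\in\mathcal F_i}\int g_k^l\,\bar y_l\,dt=z_k,\qquad \|g_k^l\|\lesssim e^{(p+1)\sigma_k}.\tag{20}$$

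*Routing.* Let $d_l\le N-1$ be the distance from $l\in\mathcal F_i$ to $i$. Each $j\ne i$ in $\mathcal F_i$ selects one out-neighbor $l$ with $d_l=d_j-1$, and is called a *child* of $l$. Node $l$ collects the values of its children during
$$W_k^l=[\sigma_k+N-d_l,\ \sigma_k+N-d_l+1].$$
This window comes after the reading window and after the windows of its children.

*Registers.* Each $l\in\mathcal F_i$ keeps $M$ scalar states, called *registers*, for the channel. On $[\sigma_k,\sigma_{k+M})$, its register number $k\bmod M$ is denoted by $\xi_k^l$. Registers are constant before their first use and are never reset.

Define positive scales on $[\sigma_k,\sigma_{k+M}]$ as follows. For $l\ne i$,
$$\ln\gamma_k^l(s)=-(p+\delta-d_l\delta/N)\sigma_k-c_1(s-\sigma_k).$$
The function $\ln\gamma_k^i$ is continuous. It rises affinely from $-(p+\delta)\sigma_k$ at $s=\sigma_k$ to $(q+\delta)\sigma_{k+L}$ at $s=\sigma_{k+L}$, and then has slope $-c_1$. By (16), its rising slope is at most $c_1$.

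With the abbreviation $\eta_k^l=\xi_k^l/\gamma_k^l$, the registers obey
$$\dot\xi_k^l=\frac{\dot\gamma_k^l}{\gamma_k^l}\xi_k^l+\gamma_k^l\bigg[g_k^l\bar y_l+\mu\,\mathbf 1_{W_k^l}\Big(\sum_{j\text{ child of }l}\eta_k^j-\mathbf 1_{l=i}\sum_{k-L<m<k}\eta_m^i\Big)\bigg].\tag{21}$$
The last sum accounts for corrections that have been computed but not yet applied. The input is
$$w_i=-\sum_{\text{channels of }i}\ \sum_k h_k\,\eta^i_{k-L}.\tag{22}$$
Terms with a stage index below $k_0$ are omitted. The controller is linear, distributed and finite-dimensional.

## V. Stability Analysis

### A. Gain Level

**Lemma 5.1.** The closed loop with (21) and (22) has gain level $c$ in the Euclidean norm. So does the system satisfied by $(\zeta,\xi)$.

**Proof:** The first term of (21) is diagonal, with coefficient at most $c_1\mu$ in absolute value. The other coefficients in (21) and (22) vanish outside the stages.

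During stage $k$, we have $\mu\asymp e^{\sigma_k}$. On its part $s\ge\sigma_k$, we also have $\gamma_k^l\asymp e^{-(p+\delta-d_l\delta/N)\sigma_k}$, including for $l=i$. For $k-L<m<k$, the scale $\gamma_m^i$ is still rising, so $\gamma_m^i\ge e^{-(p+\delta)\sigma_{k-1}}$. The four kinds of remaining coefficients therefore satisfy
$$\|\gamma_k^lg_k^l\|\lesssim\mu e^{-\delta\sigma_k/N},\qquad \mu\frac{\gamma_k^l}{\gamma_k^j}\lesssim\mu e^{-\delta\sigma_k/N},$$
$$\mu\frac{\gamma_k^i}{\gamma_m^i}\lesssim\mu e^{-\delta(\sigma_k-\sigma_{k-1})},\qquad \frac{\|h_k\|}{\gamma^i_{k-L}}\lesssim\mu e^{-\delta\sigma_k}.$$
All are $o(\mu)$. In either set of coordinates, the closed-loop matrix is locally bounded and has norm at most $c_1\mu+o(\mu)$. Since $c_1<c$, (5) follows. ∎

### B. PTCOR with Measurement Output Feedback

It remains to prove (9). By linearity, assume $\|\zeta(t_0)\|+\|\xi(t_0)\|\le1$. Finitely many stages affect only the constants, so let $k$ be large.

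*Step 1: the old content of a register.* By Lemma 5.1, all registers are $O(e^{cs})$. A register taken over at $\sigma_k$ has been decaying freely at rate $c_1$ in $s$ at least since $\sigma_{k-M+L}$. By (18),
$$|\xi_k^l(\sigma_k)|\lesssim e^{2c\sigma_{k-M+L}-c_1\sigma_k}\le e^{-(c_1-\delta)\sigma_k}.\tag{23}$$
Hence $\epsilon_k:=\sum_{l\in\mathcal F_i}\eta_k^l(\sigma_k)$ satisfies
$$|\epsilon_k|\lesssim e^{-(c_1-p-2\delta)\sigma_k}.\tag{24}$$

*Step 2: cancellation.* The derivative of $\eta_k^l$ is the square bracket in (21). After stage $k$, therefore, $\eta_k^i$ has a constant value $\bar\eta_k$. Each child's value is constant while it is collected, and $\int_{W_k^l}\mu\,dt=1$. Summing along the routing tree and using (20) gives
$$\bar\eta_k=z_k+\epsilon_k-\sum_{k-L<m<k}\bar\eta_m.$$

By (19) and (22), $z_k=z_{k-1}-\bar\eta_{k-L}$. The other channels contribute nothing, because $b^*$ annihilates their basis vectors. Consequently,
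$$z_{k+L}=z_k-\sum_{k-L<m\le k}\bar\eta_m=-\epsilon_k,\qquad \bar\eta_k=z_{k+L-1}-z_{k+L}=\epsilon_k-\epsilon_{k-1}.$$
Thus $z_k\to0$. Moreover, (17) and (24) give
$$|\bar\eta_k|\lesssim e^{-(c_1-p-2\delta)\sigma_{k-1}}\le e^{-(a_1+q+\delta)\sigma_{k+L}}.\tag{25}$$

*Step 3: the errors.* From (19), (22) and (25), we get $\|w_i\|\lesssim\tau^{a_1-1}$. So $e^{\hat A_i\tau}\zeta_i$ has the integrable derivative $e^{\hat A_i\tau}\hat B_iw_i$. Its limit is zero, because $z_k\to0$ in every channel. Integrating from $t_f$ gives $\|\zeta_i\|\lesssim\tau^{a_1}$, and hence $\|\bar y\|\lesssim\tau^{a_1}$.

*Step 4: the registers.* After stage $k$, we have $\xi_k^i=\gamma_k^i\bar\eta_k$. By (25), this is $O(e^{-a_1\sigma_{k+L}})$ up to $\sigma_{k+L}$, and it then decays at rate $c_1>a_1$. It is therefore $O(\tau^{a_1})$.

On $[\sigma_k,\sigma_k+N+1]$, the registers $\xi_k^l$ satisfy a linear system with uniformly bounded coefficients in the time $s$. Its initial values obey (23). Its inputs are $\bar y$ and the earlier registers $\xi_m^i$, which are $O(\tau^{a_1})$. So the $\xi_k^l$ are $O(\tau^{a_1})$ on this interval. Afterwards, those with $l\ne i$ decay at rate $c_1$.

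We have shown that $\|\zeta\|+\|\xi\|\lesssim\tau^{a_1}$. The other terms of (9) follow from Lemma 5.1, from $\tilde u_i=U_i\tilde v_i+w_i^u$, and from (4). This completes the proof of Theorem 3.1. ∎

**Remark 5.1.** The sensor, actuator and communication gains are all $o(\mu)$. Only the scalar self-feedback of the registers is of order $\mu$. The number $M$ of registers per channel grows without bound as $c$ decreases to $c^*(a)$.

### C. PTCOR with Memoryless State Feedback

Consider one controllable single-input agent of order $n\ge2$ that measures $x$ and $v_0$, under the law
$$u=Uv_0+\mu K(t)(x-Xv_0),\tag{26}$$
with $K$ piecewise continuous. This includes the law of [1, Theorem 3.1]. With dynamic feedback, the threshold for this agent is $2n-1$.

**Theorem 5.1.** If the loop with (26) has gain level $c$ and $\mu\bar x\to0$ along every solution, then
$$c\ge\frac{n(n-1)}2+\big(\sqrt n+\sqrt{2n-2}\big)^2.\tag{27}$$
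For $n=2$, the right side is $9$, and such a law exists for every $c>9$.

**Proof:** Change coordinates and absorb a constant feedback into $K$. The error system, whose state we again call $x$, becomes
$$\frac{dx_j}{ds}=e^{-s}x_{j+1}\quad(j<n),\qquad \frac{dx_n}{ds}=\sum_jK_jx_j.$$

(***Sufficiency for $n=2$***) Choose $a>1$ and $c_1$ with $3a+6<c_1<c$. Put $\sigma_k=2^k$ and $\tau_k=e^{-\sigma_k}$. Define row vectors by $r_0=(1,0)$, $r_1=(0,1)$ and $r_{k+2}=-r_k$. Let
$$P_k=\tau_{k+2}^{a+1}r_k,\qquad Q_k=\tau_{k+1}^{a+1}r_{k+1}.$$
Define a continuous row vector $\Phi_2(s)$ on $[\sigma_k,\sigma_{k+1}]$ in three phases:

1. It decays at rate $c_1$ from $\tau_k^ar_k$ to $P_k$.
2. It equals $(1-\theta)P_k+\theta Q_k$, with $\theta$ increasing affinely from $0$ to $1$.
3. It grows at rate $c_1$ from $Q_k$ to $\tau_{k+1}^ar_{k+1}$.

The first and last phases together last $(3a+6)\sigma_k/c_1$. The middle phase therefore has length $\asymp\sigma_k$.

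Put $\Phi_1(s)=-\int_s^\infty e^{-r}\Phi_2(r)\,dr$. The scalar pulse that multiplies $r_l$ and peaks at $\sigma_l$ has integral $\asymp\tau_l^{a+1}$ against $e^{-r}$, because $c_1>1$. In the $k$th middle phase, pulses $k+1$ and $k+2$ dominate the two components of $\Phi_1$. Indeed, the phase itself contributes a relative amount $O(\tau_k)$, and the later pulses contribute $o(1)$. Hence
$$\Phi_1=b_0P_k-b_1Q_k,\qquad b_0,b_1\asymp1.$$

In the basis $(P_k,Q_k)$, the rows $\Phi_1,\Phi_2$ have determinant $b_0\theta+b_1(1-\theta)\asymp1$. So $d\Phi_2/ds$ is a combination of these rows with coefficients $O(1/\sigma_k)$. In the other phases, $d\Phi_2/ds=\pm c_1\Phi_2$.

Use these coefficients as $K$ for large $s$, and put $K=0$ earlier. The loop has level $c$. For large $s$, the rows $\Phi_1,\Phi_2$ form a fundamental matrix of size $O(\tau^a)$.

(***Necessity***) By (5), $K$ is bounded. The residue matrix has the eigenvalue $K_n$, so $|K_n|\le c+O(e^{-s})$. Put
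$$\varphi(s)=\int_{s_0}^sK_n\,dr,\qquad \Pi(s)=\int_{s_0}^s\max(K_n,0)\,dr.$$
Then
$$\varphi(s)\ge2\Pi(s)-cs-O(1).\tag{28}$$
The transition matrix $\Phi$ from $s_0$ has determinant $e^\varphi$. It is $O(\tau)$, so integration from $t_f$ shows that its $j$th row is $O(\tau^{n+1-j})$.

Fix $\delta\in(0,1)$. For large $\sigma$, take the solution with $x(\sigma)=(1,0,\dots,0)^{\mathsf T}$. For a large constant $\Lambda$, the function $V=|x_n|+\Lambda\sum_{j<n}|x_j|$ satisfies, almost everywhere,
$$dV/ds\le\big(\max(K_n,0)+\delta/2+\Lambda e^{-s}\big)V.$$
As long as $\Pi(s)-\Pi(\sigma)\le(n-1-\delta)s$, we get $|x_n|\lesssim e^{(n-1-\delta/2)s}$, and hence
$$|x_1(s)-1|\le\int_\sigma^se^{-(n-1)r}|x_n|\,dr\lesssim e^{-\delta\sigma/2}.$$
Since $x_1\to0$, there is a first $\sigma^+>\sigma$ with $\Pi(\sigma^+)-\Pi(\sigma)=(n-1-\delta)\sigma^+$, and $x_1(\sigma^+)\ge1/2$.

By Cramer's rule, the initial value of this solution is $O(e^{-\varphi(\sigma)-n(n-1)\sigma/2})$. The first row of $\Phi(\sigma^+)$ is $O(e^{-n\sigma^+})$. Therefore
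$$\varphi(\sigma)\le-\tfrac{n(n-1)}2\sigma-n\sigma^++O(1).\tag{29}$$

Start from a large $\sigma_0$ and now define $\sigma_{k+1}=\sigma_k^+$. Since $\Pi$ is Lipschitz, $\sigma_k\to\infty$. Put $Y_k=\sigma_1+\dots+\sigma_k$ and $\beta=2(n-1-\delta)$, so that $2\Pi(\sigma_k)\ge\beta Y_k$. For any $\gamma>\max\{n,\,c-n(n-1)/2\}$ and large $k$, (28) and (29) give
$$\beta Y_k+n(Y_{k+1}-Y_k)\le\gamma(Y_k-Y_{k-1}).$$

Recurrences of this kind, and the constant $9$, are familiar from the linear search problem [14]. The ratios $\varrho_k=Y_k/Y_{k-1}$ satisfy
$$n(\varrho_{k+1}-\varrho_k)\le\gamma+n-\beta-\frac{\gamma}{\varrho_k}-n\varrho_k\le(\sqrt\gamma-\sqrt n)^2-\beta.$$
Since $\varrho_k>1$ for all $k$, the right side cannot be negative. Thus $\gamma\ge(\sqrt n+\sqrt\beta)^2$. Letting $\gamma$ decrease to its lower limit and then letting $\delta\to0$ proves (27). ∎

## VI. Examples

In both examples the leader is the oscillator $\dot v_{01}=v_{02}$, $\dot v_{02}=-v_{01}$. The thresholds are computed from (7).

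### A. Example 1

Take double integrators $\dot x_{i1}=x_{i2}$, $\dot x_{i2}=u_i$, with $e_i=x_{i1}-v_{01}$. Let $C_0=I$, and let the graph be rooted at the leader. These agents violate the rank condition of [1].

| Measurement $y_i$ | Maximal pairs $(p,q)$ | $c^*$ |
|---|---|---|
| $(x_{i1},x_{i2})$ | $(0,1)$ | $3$ |
| $x_{i1}$ | $(0,1),\ (1,0)$ | $3$ |
| $x_{i1}+x_{i2}$ | $(1,1)$ | $2+\sqrt5$ |

The last two rows have the same controllability and observability indices. Their thresholds differ because the unmeasured direction is directly actuated in only one of them.

### B. Example 2

Take two integrators $\dot x_i=u_i$, with $e_i=x_i-v_{01}$ and $y_i=(x_i,v_{0i})$. Let the leader have no outgoing edge, so that there is no spanning tree.

If the followers communicate in both directions, the only pair is $(0,0)$, and $c^*=1$. If either edge is removed, the pair $(1,0)$ appears. The problem remains solvable, with $c^*=1+\sqrt2$.

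## VII. Conclusion

For known noise-free linear agents with solvable regulator equations, (7) is the exact gain threshold for PTCOR with state tracking by admissible controllers. The graph enters only through the set of nodes upstream of each agent, and linear distributed controllers work at every level above the threshold.

The result concerns growth near the deadline. The constants in (5) and (9) may be very large, and no robustness to measurement noise is claimed (see [15] for limitations of singular gains). Two questions remain open: the threshold for a fixed controller order, and the threshold when only the regulated outputs of agents with zero dynamics must vanish.
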